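# Sharp Worst-Case Complexity of an Active-Set Projected Trust-Region Algorithm for Box-Constrained Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of the active-set projected trust-region algorithm of Qi, Tong, and Li, with subproblems solved exactly. Suppose that the initial residual and the generalized Jacobians are bounded and that the merit function has a Lipschitz gradient. Then, the number of iterations needed to bring the projected gradient below $\epsilon$ has exact worst-case order: (a) $\epsilon^{-4}$ in general; (b) $\epsilon^{-3}$ if the Jacobians are uniformly nonsingular; (c) $\epsilon^{-2}$ if the projected gradient bounds the residual; (d) $\epsilon^{-1}$ if both conditions hold. The upper bounds do not depend on the dimension. The lower bounds hold for every admissible choice of parameters, once the constant defining the problem class is large enough. They are attained by solvable, strongly semismooth problems in at most three variables, which may depend on $\epsilon$. Changing one scalar factor in the algorithm gives $O(\epsilon^{-2})$ in cases (a), (b) and $O(\log(1/\epsilon))$ in cases (c), (d), and retains superlinear convergence at semismooth BD-regular solutions.

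**Key Words.** Nonsmooth equations, active-set strategy, trust-region methods, worst-case complexity, lower bounds.

## 1. Introduction

Complementarity problems and variational inequalities are often solved through a system

$$H(x)=0,\qquad x\in X=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where the bounds may be infinite, $H$ is a locally Lipschitz map from a neighborhood of $X$ into $\mathbb R^n$, and the merit function

$$\theta(x)=(1/2)\|H(x)\|^2$$

is continuously differentiable. Gabriel and Pang (Ref. 1) and Ulbrich (Ref. 2) gave feasible trust-region methods whose subproblems retain the constraints. Qi, Tong, and Li (Ref. 3) replaced these subproblems by reduced ones without bounds. Building on work of Kanzow (Ref. 4) and of Sun, Womersley, and Qi (Ref. 5), they took as trial step the best convex combination of a projected gradient step and a projected trust-region step. They proved that accumulation points are stationary, and that convergence to a semismooth BD-regular solution is superlinear. Their tests favor the method over the projected gradient method.

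These theorems give no iteration count, and we know of no later count for this algorithm. Other work suggests the order $\epsilon^{-2}$. Gratton, Sartenaer, and Toint (Ref. 6) proved this upper bound for smooth unconstrained trust-region methods, and Rieussec and Bastin (Ref. 7) recently proved it for a wide class of radius updates. Cartis, Gould, and Toint (Ref. 8) showed that the exponent 2 is sharp for steepest descent. Carmon, Duchi, Hinder, and Sidford (Ref. 9) showed that no method improves it in unrestricted dimension. On the nonsmooth side, Dussault, Frappier, and Gilbert (Ref. 10) showed that a globalized Newton-min method can need $n$ iterations on a linear complementarity problem.

In this paper, we show that the algorithm of Ref. 3 does not follow this pattern, and we find its exact complexity. We measure stationarity by

$$\chi(x)=\|x-P_X(x-\nabla\theta(x))\|.$$

Assume that the initial residual and the Jacobians are bounded and that $\nabla\theta$ is Lipschitz. The worst-case numbers of iterations needed to reach $\chi\le\epsilon$ are then as follows; the classes are defined precisely in Section 2.

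| Additional assumption | Algorithm of Ref. 3 | Its gradient step alone |
|---|---|---|
| None | $\Theta(\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| Uniformly nonsingular Jacobians | $\Theta(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| Residual bounded by a multiple of $\chi$ | $\Theta(\epsilon^{-2})$ | $O(\log(1/\epsilon))$ |
| Both | $\Theta(\epsilon^{-1})$ | $O(\log(1/\epsilon))$ |

Thus, adding the trust-region direction worsens the worst case in every class, although at a given radius it can only improve the model value. The reason is that this direction can cause rejections, and every rejection also shortens the gradient step.

The examples also limit the local theory. In the third class, one fixed system has $\|H(x^k)\|$ of exact order $k^{-1/2}$. In the fourth, we exhibit one fixed, strongly monotone map of the plane whose zero Newton's method finds in a single step. If a bound is placed at a suitable small distance of order $h$ from the zero, the algorithm stalls for at least a multiple of $1/h$ iterations, from an open set of starting points within distance $O(h)$. So, quadratic convergence is not uniform under small changes of the box, even as a linear rate.

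Section 2 states the algorithm and the problem classes. Section 3 proves the upper bounds. Sections 4 and 5 construct the examples. Section 6 shows that rescaling the gradient step removes the loss.

We use the following notation. Norms are Euclidean, $P_X$ is the projection onto $X$, and $\partial H$ is the Clarke generalized Jacobian. Since $\theta$ is continuously differentiable, $\nabla\theta(x)=V^TH(x)$ for every $V\in\partial H(x)$. Semismoothness at $x$ means directional differentiability together with $H(x+z)-H(x)-Vz=o(\|z\|)$ for $V\in\partial H(x+z)$; strong semismoothness has $O(\|z\|^2)$ instead. As in Ref. 3, BD-regularity at $x$ means that all elements of $\partial H(x)$ are nonsingular. We write $a\lesssim b$ if $a\le Cb$, where $C>0$ depends only on the parameters of the algorithm and on the constant $L$ below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Algorithm and Problem Classes

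Fix arbitrary parameters

$$0<\alpha_1<1<\alpha_2,\quad 0<\rho_1<\rho_2<1,\quad \sigma,\eta\in(0,1),\quad 0<\Delta_{\min}<\Delta_{\max},\quad \Delta_0,c,\delta>0.$$

As in Ref. 3, all sides of the box must be longer than $2\delta$. At an iterate $x=x^k$, with $g=\nabla\theta(x)$ and $V\in\partial H(x)$, let

$$\operatorname{pred}(d)=-g^Td-(1/2)\|Vd\|^2,\qquad \operatorname{ared}(d)=\theta(x)-\theta(x+d).$$

**Algorithm 2.1.** This is Algorithm 3.1 of Ref. 3. Start from $x^0\in X$.

**Step 1.** Stop if $\chi(x)=0$. Otherwise, choose $V$ and set
$$\Delta=\Delta^k:=\min\{\Delta_{\max},\max\{\Delta_{\min},\Delta_k\}\}.$$

**Step 2.** Let $\xi=\min\{\delta,c\sqrt{\|H(x)\|}\}$. Let $A$ index the variables within distance $\xi$ of a bound, and let $I$ index the others. For $i\in A$, let $v_i$ be that bound minus $x_i$.

**Step 3.** Set $\tilde d_A=\min\{1,\Delta/\|v\|\}v$, with $\tilde d_A=0$ if $v=0$. Let $\tilde d_I$ maximize $\operatorname{pred}(\tilde d_A,\cdot)$ over the ball of radius $\Delta$. Set $d_T=P_X(x+\tilde d)-x$.

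**Step 4.** Set $d_G=P_X(x-\tau g)-x$, where
$$\tau=\frac{\gamma\Delta}{\Delta_{\max}},\qquad \gamma=\min\Big\{1,\frac{\Delta_{\max}}{\|g\|},\frac{\eta\|H(x)\|}{\|g\|},\frac{\eta\theta(x)}{\|g\|^2}\Big\}.\tag{2}$$
Let $d=td_G+(1-t)d_T$, where $t\in[0,1]$ maximizes $\operatorname{pred}(d)$.

**Step 5.** If
$$\operatorname{pred}(d)\ge-\sigma g^Td_G,\qquad \operatorname{ared}(d)\ge\rho_1\operatorname{pred}(d),\tag{3}$$
set $x^{k+1}=x+d$. Take $\Delta_{k+1}=\alpha_2\Delta$ if $\operatorname{ared}(d)\ge\rho_2\operatorname{pred}(d)$ and $\Delta_{k+1}=\Delta$ otherwise, and begin the next iteration. If (3) fails, replace $\Delta$ by $\alpha_1\Delta$ and go to Step 3.

**Remark 2.1.** At a lower bound, Ref. 3 prints $v_i=x_i-l_i$. We use $l_i-x_i$, as its Lemma 5.3 requires. In our examples, only upper bounds enter $A$, so this reading does not affect them.

We call one pass through Steps 3–5 a trial. It costs one subproblem and one evaluation of $H$. Let $N(\epsilon)$ be the first $k$ with $\chi(x^k)\le\epsilon$, and let $T(\epsilon)$ be the number of trials made until then. For a constant $L\ge1$, consider the following assumptions.

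**(A1)** $\theta(x^0)\le1$, $\nabla\theta$ is $L$-Lipschitz on $X$, and $\|V\|\le L$ for all $x\in X$ and $V\in\partial H(x)$.

**(A2)** All these matrices $V$ are nonsingular, with $\|V^{-1}\|\le L$.

**(A3)** $\|H(x)\|\le L\chi(x)$ for all $x\in X$.

Assumption (A2) is uniform BD-regularity. Assumption (A3) is a quantitative form of the condition that every stationary point solves (1).

## 3. Upper Bounds

In this section, we assume (A1) and estimate the decrease in one iteration. Write

$$\chi=\chi(x)>0,\qquad G=-g^Td_G,\qquad e=(1-t)d_T.$$

We use two standard properties of projections (Ref. 11; Lemmas 4.1 and 4.2 of Ref. 3): $G\ge\|d_G\|^2/\tau$, and $\|d_G\|/\tau$ is nonincreasing in $\tau$. Since $\tau\le1$, they give

$$G\ge\|d_G\|^2/\tau\ge\tau\chi^2.\tag{4}$$

In particular, every accepted step decreases $\theta$. Hence,

$$\chi\le\|g\|\le L\|H(x)\|\le\sqrt2L,\qquad \gamma\asymp1,\qquad \xi\gtrsim\chi.$$

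Also, $\|e\|\le\|d_T\|\le\|\tilde d\|\le\sqrt2\Delta$. If $\hat\Delta$ denotes the accepted radius, then (3) and (4) yield

$$\theta(x^k)-\theta(x^{k+1})\gtrsim\hat\Delta\chi^2.\tag{5}$$

The following lemma does not use the relation between $\tau$ and $\Delta$ in (2).

**Lemma 3.1.** There is a constant $\tau_1\in(0,1)$ such that every trial with $\tau\le\tau_1$ has the following properties:

(i) $\operatorname{pred}(d)\ge\max\{\sigma,1/2\}\,G$.

(ii) If $-g^Td_T\ge s\Delta$ with $s>0$, then $\operatorname{pred}(d)\gtrsim s\min\{s,\Delta\}$.

(iii) If the trial is rejected, then $\tau\chi^2\le2\operatorname{pred}(d)\lesssim\|e\|^2\le2\Delta^2$.

(iv) If the trial is rejected and (A2) holds, then $-g^Te\gtrsim\|e\|^2$.

**Proof.** By (4), $\operatorname{pred}(d)\ge\operatorname{pred}(d_G)\ge(1-L^2\tau/2)G$. This gives (i).

For $r\in[0,\Delta]$, compare $d$ with the combination of weight $t'=1-r/\Delta$. If $L^2\tau\le1$, then

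$$\operatorname{pred}(d)\ge t'G+rs-L^2(t'^2\|d_G\|^2+2r^2)\ge rs-2L^2r^2.$$

The choice $r=\min\{\Delta,s/(4L^2)\}$ gives (ii).

By (i), a rejected trial fails the second test in (3). Since $\operatorname{ared}(d)\ge\operatorname{pred}(d)-(L/2)\|d\|^2$, we get, with $C=L/(1-\rho_1)$,

$$\operatorname{pred}(d)\le C(\|d_G\|^2+\|e\|^2)\le2C\tau\operatorname{pred}(d)+C\|e\|^2.$$

For $\tau\le1/(4C)$, this gives $\operatorname{pred}(d)\le2C\|e\|^2$ and proves (iii).

It also gives $\|d_G\|^2\le4C\tau\|e\|^2$. Under (A2), we therefore have $\|Vd_G\|\le\|Ve\|/4$ if $\tau_1$ is small. The optimality of $t$ implies $(g+V^TVd)^T(d_G-d)\ge0$. Since $d-d_G=e-(1-t)d_G$,

$$-g^Te\ge-g^T(d-d_G)\ge(Ve+tVd_G)^T(Ve-(1-t)Vd_G)\ge(1/2)\|Ve\|^2.$$

This proves (iv). $\square$

Let $\bar\Delta=\min\{\Delta_{\min},\tau_1\Delta_{\max}\}$. The lemma applies to all trials with $\Delta\le\bar\Delta$.

**Proposition 3.1.** Under (A1), we have $\hat\Delta\gtrsim\chi^2$ and $\theta(x^k)-\theta(x^{k+1})\gtrsim\chi^4$.

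**Proof.** By Lemma 3.1(iii) and $\tau\asymp\Delta$, a rejected radius either exceeds $\bar\Delta$ or satisfies $\Delta\gtrsim\chi^2$. The first radius is at least $\Delta_{\min}$, and $\chi\lesssim1$. Hence, $\hat\Delta\gtrsim\chi^2$. Now use (5). $\square$

**Proposition 3.2.** Under (A1) and (A2), we have $\theta(x^k)-\theta(x^{k+1})\gtrsim\chi^3$.

**Proof.** For $0<a\le\bar\Delta$, let $[a]$ be the unique radius $\Delta^k\alpha_1^j$ in $(\alpha_1a,a]$. By (5), the claim holds whenever $\hat\Delta\gtrsim\chi$. So, we may assume that $[\bar\Delta]$ is rejected.

At that radius, Lemma 3.1(iii) gives $\|\tilde d\|\gtrsim\chi$. Let $V_A,V_I$ be the column blocks of $V$. Comparing $\tilde d_I$ with zero in Step 3 gives

$$(g_I+V_I^TV_A\tilde d_A)^T\tilde d_I+(1/2)\|V_I\tilde d_I\|^2\le0.$$

By (A2), it follows that $\|\tilde d\|\lesssim\|g_I\|+\|v\|$. Thus, for a constant $b_1>0$,

$$\|g_I\|+\|v\|\ge2b_1\chi.\tag{6}$$

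If $i\in A$ and $g_iv_i>0$, then $-g_i$ points to the farther bound, which is more than $\delta$ away. The $i$th component of $x-P_X(x-g)$ then has modulus at least $\min\{|g_i|,\delta\}\gtrsim|g_i|$. By the Cauchy–Schwarz inequality, $g_A^T\tilde d_A\lesssim\chi\|v\|$ at every radius.

Choose a constant $b_0>0$ with $b_0\chi\le\min\{\bar\Delta,\xi\}$. For $\Delta\le b_0\chi$, the point $x+\tilde d$ is feasible, so $d_T=\tilde d$. Comparison with a step of length $\Delta$ along $-g_I$ gives

$$\operatorname{pred}(d)\ge\operatorname{pred}(\tilde d)\ge\Delta\|g_I\|-g_A^T\tilde d_A-L^2\Delta^2.$$

By Lemma 3.1(iii), there is a constant $C_1$ such that every rejected radius $\Delta\le b_0\chi$ satisfies

$$\Delta\|g_I\|\le C_1(\chi\|v\|+\Delta^2).\tag{7}$$

Set $b_2=\min\{b_0,b_1/(2C_1)\}$ and $b_3=\min\{b_0,b_1,\alpha_1b_1b_2/(2C_1)\}$.

*Case 1: $\|v\|\le b_3\chi$.* By (6), $\|g_I\|\ge b_1\chi$. Then, (7) fails at $\Delta=[b_2\chi]$. Hence, $\hat\Delta\ge[b_2\chi]\gtrsim\chi$.

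*Case 2: $\|v\|>b_3\chi$.* We may assume that $\Delta'=[b_3\chi]$ is rejected. For $\Delta\le\Delta'$, we have $d_T=\Delta y(\Delta)$, where $y(\Delta)$ solves

$$\min\ g^Ty+(\Delta/2)\|Vy\|^2,\qquad\text{s.t. } y_A=v/\|v\|,\quad \|y_I\|\le1.$$

The feasible set does not depend on $\Delta$. For $\Delta<\Delta'$, adding the two optimality inequalities gives $\|Vy(\Delta)\|\ge\|Vy(\Delta')\|$, and hence $g^Ty(\Delta)\le g^Ty(\Delta')$. With $s=-g^Ty(\Delta')$, we obtain

$$-g^Td_T\ge s\Delta,\qquad\text{for all }\Delta\le\Delta'.$$

At $\Delta'$, the vector $e$ is a positive multiple of $y(\Delta')$, and $\|y(\Delta')\|\ge1$. Parts (iv) and (iii) of Lemma 3.1 give

$$s\gtrsim\|e\|\gtrsim(\Delta'\chi^2)^{1/2}\gtrsim\chi^{3/2}.$$

Parts (ii) and (iii), applied at the rejected radius $\hat\Delta/\alpha_1\le\Delta'$, give $s\min\{s,\hat\Delta\}\lesssim\hat\Delta^2$. So, $\hat\Delta\gtrsim s$. Finally, part (ii) at $\hat\Delta$ gives $\operatorname{pred}(d)\gtrsim s^2\gtrsim\chi^3$, and (3) completes the proof. $\square$

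**Theorem 3.1.** For $0<\epsilon\le1/2$, Algorithm 2.1 satisfies

$$N(\epsilon)\lesssim\epsilon^{-p},\qquad T(\epsilon)\lesssim\epsilon^{-p}\log(1/\epsilon),$$

with $p=4$ under (A1), $p=3$ under (A1) and (A2), $p=2$ under (A1) and (A3), and $p=1$ under (A1)–(A3).

**Proof.** Write $\theta_k=\theta(x^k)$. We have $\theta_k-\theta_{k+1}\gtrsim\chi(x^k)^q$, with $q=4$ in general and $q=3$ under (A2). Summation gives $N(\epsilon)\lesssim\epsilon^{-q}$.

Under (A3), $\chi(x^k)^2\asymp\theta_k$. With $r=q/2-1$, convexity gives

$$\theta_{k+1}^{-r}-\theta_k^{-r}\ge r\theta_k^{-r-1}(\theta_k-\theta_{k+1})\gtrsim1,$$

as long as $\theta_{k+1}>0$. Hence, $\chi(x^k)\lesssim k^{-1/(q-2)}$.

By Proposition 3.1, an iteration with $\chi>\epsilon$ has $O(\log(1/\epsilon))$ trials. $\square$

## 4. Lower Bounds with Singular Jacobians

In this section, we show that the exponents 4 and 2 are attained. The iterates will zigzag on a face of the box, although the gradient step would leave that face. As in Ref. 8, we prescribe the iterates and then interpolate. We use two classical facts about a closed set $E\subset\mathbb R^2$; see Theorems 4 and 2 in Chapter VI of Ref. 12.

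**(W1)** Suppose that numbers $F_y$ and vectors $g_y$, $y\in E$, are bounded by $C$ and satisfy
$$|F_z-F_y-g_y^T(z-y)|\le C\|z-y\|^2,\qquad\|g_z-g_y\|\le C\|z-y\|.$$
Then, they are the values and gradients on $E$ of a function on $\mathbb R^2$ whose gradient is Lipschitz, with constant at most an absolute multiple of $C$.

**(W2)** There is a function $W\ge\operatorname{dist}(\cdot,E)^2$ that vanishes on $E$, together with its gradient, and whose gradient has an absolute Lipschitz constant. A multiple of the squared regularized distance has these properties.

Let $a=32/\Delta_{\max}$ and $0<\mu\le\mu_0$. Define

$$F_0=1,\qquad F_{k+1}=F_k-s_k^2,$$

where $s_0$ is the least number $\Delta^0\alpha_1^j$ that is at least $a\mu^2/\alpha_1$ and, for $k\ge1$, $s_k$ is the least number $\Delta_{\min}\alpha_1^j$ that is at least $a\mu^2F_k$. Then, $a\mu^2F_k\le s_k\le a\mu^2F_k/\alpha_1^2$. We fix $\mu_0\le1/2$ so small that this implies

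$$s_k\le F_k\min\{1/2,\ 1/\Delta_{\max},\ \Delta_{\max}/4,\ \Delta_{\min}/\alpha_2\}.\tag{8}$$

By induction, $0<(3/4)F_k\le F_{k+1}<F_k$, and $\{s_k\}$ is nonincreasing. Since $1/F_{k+1}-1/F_k\asymp\mu^4$, we have

$$F_k\asymp(1+\mu^4k)^{-1},\qquad \sum_k s_k=\infty.\tag{9}$$

Define points of the plane by

$$y^0=0,\qquad y^{k+1}=y^k+s_kq^k,\qquad q^k=((-1)^k,1)/\sqrt2.$$

**Lemma 4.1.** There is a positive function $F$ on $\mathbb R^2$, whose gradient has a Lipschitz constant depending only on $\alpha_1$, such that

$$F(y^k)=F_k,\qquad\nabla F(y^k)=-s_kq^k,$$

$$F(y^k+\Delta q^k)>F_k,\qquad\text{for all }\Delta\ge s_k/\alpha_1.\tag{10}$$

**Proof.** The set $E=\{y^k\}$ is closed by (9). For $j>k$, let $S=s_k+\dots+s_{j-1}$. Then,

$$S/\sqrt2\le\|y^j-y^k\|\le S,\qquad|F_j-F_k|\le S^2,\qquad s_j\le s_k\le S.$$

So, (W1) gives an interpolant $\tilde F$ whose gradient has an absolute Lipschitz constant $M$. Put

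$$F=\tilde F+(M+3)(1-\alpha_1)^{-2}W.$$

If $y^k$ is a point of $E$ nearest to $y$, at distance $r$, then $F(y)\ge F_k-s_kr+r^2>0$.

Now let $y=y^k+\Delta q^k$, with $\Delta\ge s_k/\alpha_1$. For $j\le k$, the second coordinates of $y$ and $y^j$ differ by at least $\Delta/\sqrt2$. For $j>k$, the alternating sum $s_k-s_{k+1}+\dots\pm s_{j-1}$ is at most $s_k$, so the first coordinates differ by at least $(\Delta-s_k)/\sqrt2$. Hence, $\operatorname{dist}(y,E)\ge(1-\alpha_1)\Delta/\sqrt2$, and

$$F(y)\ge F_k-s_k\Delta-(M/2)\Delta^2+(M+3)\Delta^2/2>F_k.\qquad\square$$

Write $x=(w,y)\in\mathbb R\times\mathbb R^2$, and define

$$X=\{w\le0\},\qquad H=(f,0,0),\qquad f(w,y)=\sqrt{2F(y)+\mu^2w^2}+2\mu w.\tag{11}$$

**Lemma 4.2.** System (11) is solvable and strongly semismooth. With $x^0=0$, it satisfies (A1) with $L$ independent of $\mu$. Moreover, $\chi\ge\mu\|H\|$ on $X$.

**Proof.** Let $S$ denote the square root in (11). The function $S^2$ is positive on $\mathbb R^3$ and has a Lipschitz gradient. Hence, $\|\nabla(S^2)\|^2\lesssim S^2$, that is, $\|\nabla S\|\lesssim1$. Almost everywhere,

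$$S\nabla^2S=(1/2)\nabla^2(S^2)-\nabla S\nabla S^T,\qquad \nabla^2\theta=\nabla f\nabla f^T+f\nabla^2S.$$

Since $|f|\le3S$, both matrices are bounded. As $\theta(0)=1$, (A1) follows. The derivative of $H$ is locally Lipschitz, so $H$ is strongly semismooth.

On $X$, we have $\mu\le\partial_wf\le2\mu$. Since $f(0,y)>0$, solutions exist. If $f\ge0$, then $w-\partial_w\theta\le0$. If $f<0$, then $|f|\le\mu|w|$, so $|\partial_w\theta|\le2\mu^2|w|\le|w|$, and again $w-\partial_w\theta\le0$. Thus, $\chi\ge|\partial_w\theta|\ge\mu|f|$. $\square$

**Proposition 4.1.** Applied to (11) from $x^0=0$, Algorithm 2.1 generates $x^k=(0,y^k)$, and iteration $k$ accepts the radius $s_k$.

**Proof.** Suppose that $x^k=(0,y^k)$ and, if $k\ge1$, that $\Delta^k=\Delta_{\min}$. Then, $A=\{1\}$, $v=0$, and $g=(2\mu\sqrt{2F_k},-s_kq^k)$. By (8) and the choice of $a$,

$$\|g\|^2=8\mu^2F_k+s_k^2\le\Delta_{\max}s_k/2.$$

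Therefore, $G\le\Delta s_k/2$ in every trial.

With $\ell=-g^Td$, we have $\operatorname{pred}(d)=\ell-\ell^2/(4F_k)$. This is strictly increasing for $\ell\le2F_k$, and $\Delta s_k\le F_k$ by (8). Hence, Step 3 has the unique solution $d_T=(0,\Delta q^k)$, Step 4 selects $t=0$, and

$$(3/4)\Delta s_k\le\operatorname{pred}(d)\le\Delta s_k.$$

By (10), all radii $\Delta\ge s_k/\alpha_1$ are rejected. The next radius is $s_k$. There, $\operatorname{ared}(d)=s_k^2\ge\operatorname{pred}(d)\ge G$, so the step is accepted. Finally, $\alpha_2s_k\le\Delta_{\min}$ gives $\Delta^{k+1}=\Delta_{\min}$. $\square$

**Theorem 4.1.** Let $L$ be sufficiently large in terms of the parameters.

(i) For every small $\epsilon$, there is a solvable, strongly semismooth problem in three variables that satisfies (A1) and has $N(\epsilon)\gtrsim\epsilon^{-4}$ and $T(\epsilon)\gtrsim\epsilon^{-4}\log(1/\epsilon)$.

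(ii) There is one solvable, strongly semismooth problem in three variables that satisfies (A1) and (A3) and has $\|H(x^k)\|\asymp(k+1)^{-1/2}$. For this problem and all small $\epsilon$, $N(\epsilon)\gtrsim\epsilon^{-2}$ and $T(\epsilon)\gtrsim\epsilon^{-2}\log(1/\epsilon)$.

**Proof.** By (9), Lemma 4.2, and Proposition 4.1, there is a constant $b>0$ with

$$\chi(x^k)\ge\mu\|H(x^k)\|=\mu\sqrt{2F_k}\ge b\mu(1+\mu^4k)^{-1/2}.$$

For (i), take $\mu=2\epsilon/b$. Then, $\chi(x^k)>\epsilon$ for $k<3\mu^{-4}$, and each of these iterations reduces the radius from at least $\Delta_{\min}$ to $s_k\lesssim\epsilon^2$. For (ii), take $\mu=\mu_0$ and note that $s_k\asymp1/(k+1)$. $\square$

**Remark 4.1.** The iterates in (ii) are unbounded, with $\|x^k\|\asymp\log k$ for large $k$.

## 5. Lower Bounds with Nonsingular Jacobians

In this section, we show that the exponents 1 and 3 are attained. Both examples have a variable at distance about $4h$ from its upper bound. For radii above $8h$, the trust-region direction improves the model but leads to an increase of $\theta$. For radii below $8h$, it points uphill, and only a gradient step of length $O(h^2)$ remains.

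We first describe this in scaled variables. Let $a\in\mathbb R^2$, let $B$ be positive semidefinite with $B_{22}>0$, and let $v,D>0$ and $\omega\ge0$. Put

$$q(z)=a^Tz+(1/2)z^TBz,\qquad z_G=-\omega a.$$

Let $z_T$ minimize $q$ subject to $z_1=\min\{v,D\}$ and $|z_2|\le D$. The *planar step* $z$ is a minimizer of $q$ on the segment $[z_G,z_T]$.

Suppose that a trial of Algorithm 2.1 moves only two variables, and that the projections do not affect them. Let the first belong to $A$, at distance $hv$ from its upper bound, and let the second belong to $I$. If the corresponding blocks of $g$ and $V^TV$ are $\lambda ha$ and $\lambda B$, then the trial step is $hz$, with

$$D=\Delta/h,\qquad\omega=\lambda\tau\le\lambda.$$

Denote

$$a^*=(2,-1)^T,\qquad B_1=a^*a^{*T}/5,\qquad B_2=\operatorname{diag}(0,1/13).$$

**Lemma 5.1.** For every $\beta\in(0,1)$, there is $\omega_0\in(0,1/5)$ with the following property. Let $i\in\{1,2\}$, and let $\|a-a^*\|$, $\|B-B_i\|$, $|v-4|$, and $\omega$ be at most $\omega_0$.

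(i) If $D\ge8+\beta$, then $|(z_T)_2|\le14$, $|z_2|\le14$, and $z_1\ge\beta/4$. If also $i=1$, then $z_1\ge3$.

(ii) If $8\alpha_1\le D\le8-\beta$, then $z=z_G$.

**Proof.** Consider first the data $(a,B,v,\omega)=(a^*,B_i,4,0)$. For fixed $z_1$, the unconstrained minimizer in $z_2$ is $5+2z_1$ if $i=1$, and $13$ if $i=2$.

For $D\ge8+\beta$, we get $z_T=(4,s)$ with $s=\min\{D,13\}$. Then, $z=rz_T$, where

$$r=\min\{1,5/(s-8)\}=1\quad(i=1),\qquad r=13(s-8)/s^2\ge\beta/13\quad(i=2).$$

So, the inequalities in (i) are strict. Since $B_{22}>0$ and $z_T^TBz_T>0$, both $z_T$ and $z$ are unique and continuous in the data nearby. For nearby data, they do not depend on $D\ge14$. Compactness of $[8+\beta,14]$ proves (i).

For $8\alpha_1\le D\le8-\beta$, we get $z_T=(\min\{4,D\},D)$, and

$$(a+Bz_G)^T(z_T-z_G)=\min\{D,8-D\}>0.$$

By compactness, the left-hand side stays positive for nearby data. Since $q$ is convex, (ii) follows. $\square$

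In both examples, the accepted radii are at most $8h$. For small $h$, this gives $\Delta^k=\Delta_{\min}$ for $k\ge1$. All trial radii then lie in

$$\Gamma=\{\Delta^0\alpha_1^j,\ \Delta_{\min}\alpha_1^j\mid j\in\mathbb Z\}.$$

This set has no accumulation point in $(0,\infty)$ and is invariant under multiplication by $\alpha_1$.

**Proposition 5.1.** There are constants $\lambda,h_0>0$, a disc $\mathcal D$, and a Lipschitz, strongly monotone, strongly semismooth map $H:\mathbb R^2\to\mathbb R^2$ with the following properties:

(i) $\theta(x)=\lambda\|x\|^2/2$, and the Newton step at any $x\ne0$ leads to the solution $0$.

(ii) Let $h=h_0\alpha_1^j$ be small, $X=\{x_1\le6h\}$, and $x^0\in h\mathcal D$. Then, (A1)–(A3) hold with $L$ independent of $h$. The run begins with $\gtrsim1/h$ iterations that have $\chi(x^k)\ge\lambda h$ and accept a radius at most $8h$.

**Proof.** Choose $h_0$ with $8h_0\notin\Gamma$. There is $\beta\in(0,1)$, independent of $j$, such that $\Gamma/h$ misses $(8-\beta,8+\beta)$. Take $\omega_0$ from Lemma 5.1. Let $\lambda=\omega_0$, let $\kappa=(\omega_0/2)^{1/2}$, and let $m\ge4/\kappa$ be an integer. With $\varphi_0$ the polar angle of $a^*$, define in complex notation

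$$H(re^{\mathrm i\varphi})=\sqrt\lambda\,re^{\mathrm i\psi(\varphi)},\qquad\psi(\varphi)=\varphi-\frac{1-\kappa}{m}\sin\big(m(\varphi-\varphi_0)\big).$$

This map is positively homogeneous and smooth away from $0$, so $H'(x)x=H(x)$. This gives (i) and strong semismoothness.

Let $Q_\varphi$ be the rotation by $\varphi$. Then,

$$H'(x)=\sqrt\lambda\,Q_{\psi-\varphi}S(x),\qquad S(x)=Q_\varphi\operatorname{diag}(1,\psi'(\varphi))Q_\varphi^T.$$

The eigenvalues of $S(x)$ lie in $[\kappa,2]$, and $Q_{\psi-\varphi}$ is within $1/m$ of the identity. Hence, $d^TH'(x)d\ge\sqrt\lambda\,\kappa\|d\|^2/2$. This inequality passes to limits and convex combinations, which proves strong monotonicity and (A2). Assumption (A1) is immediate. Since $(1-\lambda)x\in X$ for $x\in X$, we have $\chi(x)=\lambda\|x\|$, which gives (A3).

We have $\|S(a^*)^2-B_1\|=\kappa^2<\omega_0$. Choose $r_0\in(0,\omega_0]$ such that $\|S(a)^2-B_1\|\le\omega_0$ whenever $\|a-a^*\|\le r_0$. Let $\mathcal D$ have center $a^*$ and radius $r_0/2$.

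Suppose that $\|x^k/h-a^*\|\le r_0$. Then, $\chi(x^k)\ge\lambda h$. For small $h$, we have $\xi\ge5h$, so $A=\{1\}$. The projections have no effect, and Lemma 5.1 applies with

$$a=x^k/h,\qquad B=S(a)^2,\qquad v=6-a_1.$$

A trial radius above $8h$ gives $(x^k+d)_1>4h>\|x^k\|$. It increases $\theta$ and is rejected. The first radius below $8h$ lies in $[8\alpha_1h,(8-\beta)h]$ and gives $t=1$. Then, $e=0$, and Lemma 3.1(iii) shows that the step is accepted. Its length is $\lambda\tau\|x^k\|\lesssim h^2$. So, $x^k/h$ needs $\gtrsim1/h$ iterations to leave the disc of radius $r_0$. $\square$

**Remark 5.1.** The threshold enters this proof only through $\xi\ge5h$. The same stall therefore occurs with any threshold such that $\xi/\|H\|\to\infty$ as $\|H\|\to0$. Under an error bound, this is the property used to identify active constraints without strict complementarity (Ref. 13).

To reach the exponent 3, we make the stall persist while the free variable travels a distance $1/h$. We tune the combination in Step 4 so that the two directions cancel exactly in the first coordinate.

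**Proposition 5.2.** Let $8h=\Delta_{\min}\alpha_1^j$ be small. There is a solvable, strongly semismooth problem in three variables that satisfies (A1) and (A2) with $L$ independent of $h$. On it, the run begins with $\gtrsim h^{-3}$ iterations that have $\chi(x^k)\gtrsim h$ and accept a radius at most $8h$.

**Proof.** Choose $\beta\in(0,1)$, independent of $j$, such that $8$ is the only point of $\Gamma/h$ in $(8-\beta,8+\beta)$. Take $\omega_0$ from Lemma 5.1, and set

$$\kappa=(\omega_0/2)^{1/2},\qquad\lambda=\min\{\omega_0,\ \eta^2/8,\ \Delta_{\max}/6\}.$$

*The system.* For a number $\nu=2+O(h)$ to be fixed below, let

$$\phi(r)=\nu/\kappa+\kappa r+96\beta^{-2}\max\{r,0\}^2,\qquad R(s)=\sqrt{9-2s}.$$

Let $Z$ be a fixed smooth function with $Z(s)=0$ for $s\le2$ and $Z=R$ on $[3,4]$. Define $\Psi$ by

$$\Psi(0)=0,\qquad\Psi'(x_2)=R(hx_2)^{-1}\sqrt{1/13-h^2R(hx_2)^{-2}}.$$

On a neighborhood of $X=(-\infty,4h]\times[-1/h,4/h]\times[-3\delta,0]$, put

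$$H_1=\sqrt\lambda\,h\,\phi(x_1/h),\qquad H_2+\mathrm iH_3=\sqrt\lambda\,\big[(R(hx_2)-x_3)e^{\mathrm i\Psi(x_2)}-Z(hx_2)\big].$$

The derivative of $H$ is locally Lipschitz, so $H$ is strongly semismooth. On $(-\infty,4]$, the function $\phi'$ is bounded and at least $\kappa$, and $\phi\phi'$ is Lipschitz. The function $H_2+\mathrm iH_3$ and its first two derivatives are bounded on $X$, uniformly in $h$. Its partial derivatives in $x_3$ and $x_2$ are

$$-\sqrt\lambda\,e^{\mathrm i\Psi},\qquad\sqrt\lambda\,\mathrm i(R-x_3)\Psi'e^{\mathrm i\Psi}+O(h),$$

and $(R-x_3)\Psi'\ge1/4$. This gives the bounds on $V$, $V^{-1}$, and the Lipschitz constant of $\nabla\theta$. A solution is obtained by taking $x_1=-h\nu/\kappa^2$, $x_3=0$, and $x_2\in[3/h,4/h]$ with $\Psi(x_2)\in2\pi\mathbb Z$.

*Rejection of large radii.* For $x_3=0$ and $hx_2\le2$, we have

$$\theta(x)=\lambda\big[9/2-hx_2+(h^2/2)\phi(x_1/h)^2\big].\tag{12}$$

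Consider a point $x=(hr,x_2,0)$ with $0\le r=O(h)$ and $0\le x_2\le1/h$. For small $h$, we have $\theta(x)\le1$, $A=\{1,3\}$, and

$$g=\lambda\big(h\phi(r)\phi'(r),\,-h,\,-R\big).$$

So, $\chi(x)\ge\lambda h$. Also, $\|g\|\le2\lambda R\le\min\{6\lambda,2\sqrt\lambda\|H\|\}$, and the choice of $\lambda$ gives $\gamma=1$. Since $g_3<0$, neither direction moves $x_3$. The leading $2\times2$ block of $V^TV$ is $\lambda\operatorname{diag}(\phi'(r)^2,1/13)$. The projections do not affect the first two variables, so Lemma 5.1 applies with $i=2$.

For a trial radius above $8h$, we get $z_1\ge\beta/4$ and $|z_2|\le14$. Hence, $\phi(r+z_1)\ge\phi(r)+6$, with $\phi(r)>0$. By (12), $\theta$ increases by at least $\lambda h^2(18-14)$, and the trial is rejected.

*The radius $8h$.* Let $r=0$ and $\Delta=8h$. With $\omega=8\lambda h/\Delta_{\max}$, we have $z_G=\omega(-\nu,1)$ and $z_T=(4,8)$. The segment between them meets the line $z_1=0$ at $(0,\zeta)$, where

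$$1-t=\frac{\omega\nu}{4+\omega\nu},\qquad\zeta=\frac{\omega(4+8\nu)}{4+\omega\nu}.$$

This point is the unique planar step if

$$\nu(4+\omega\nu)+(\zeta/13-1)(8-\omega)=0.\tag{13}$$

At $\omega=0$, equation (13) reads $4\nu-8=0$. The implicit function theorem gives a solution $\nu=2+O(h)$, which we now fix.

The trial has $\|e\|^2\lesssim h^4$, whereas $\tau\chi^2\gtrsim h^3$. By Lemma 3.1(iii), it is accepted for small $h$. The iteration therefore maps

$$(0,x_2,0)\mapsto(0,x_2+h\zeta,0),\qquad h\zeta\asymp h^2.\tag{14}$$

*The starting point.* If $8h$ is of the form $\Delta^0\alpha_1^i$, take $x^0=0$. Otherwise, the first radius $\Delta'$ below $8h$ in iteration $0$ gives the step $d_G$, by Lemma 5.1(ii), and this step is accepted. Let $\omega'=\lambda\Delta'/\Delta_{\max}$. By the intermediate value theorem, there is $r\in(0,3\omega')$ with $r=\omega'\phi(r)\phi'(r)$. The choice $x^0=(hr,0,0)$ gives $x^1=(0,h\omega',0)$.

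In either case, (14) repeats until $x_2$ exceeds $1/h$. This takes $\gtrsim h^{-3}$ iterations. $\square$

**Theorem 5.1.** Let $L$ be sufficiently large in terms of the parameters. For every small $\epsilon$, there are solvable, strongly semismooth problems with

$$N(\epsilon)\gtrsim\epsilon^{-p},\qquad T(\epsilon)\gtrsim\epsilon^{-p}\log(1/\epsilon)$$

in each of the following cases:

(i) $p=3$, $n=3$, and (A1), (A2) hold;

(ii) $p=1$, $n=2$, and (A1)–(A3) hold, with $H$ independent of $\epsilon$.

Together with Theorem 4.1, this shows that all the bounds of Theorem 3.1 are attained up to constant factors.

**Proof.** In Propositions 5.1 and 5.2, the admissible values of $h$ form a geometric sequence. So, we can choose $h\asymp\epsilon$ such that the stated lower bound on $\chi$ exceeds $\epsilon$. Each iteration counted there reduces the radius from at least $\Delta_{\min}$ to at most $8h$. $\square$

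## 6. Rescaled Gradient Step

In all the examples, the gradient step has length of order $\Delta\chi$, although a length of order $\Delta$ is allowed. The classical generalized Cauchy step (Ref. 14) is instead matched to the radius. This suggests the following change.

**Algorithm 6.1.** Proceed as in Algorithm 2.1, but in (2) take
$$\tau=\gamma\min\{1,\Delta/\chi(x^k)\}.$$

The subproblems are unchanged, and the iterates remain feasible.

**Theorem 6.1.** Algorithm 6.1 has the following properties:

(i) For $0<\epsilon\le1/2$, we have $N(\epsilon)\lesssim\epsilon^{-2}$ under (A1), and $N(\epsilon)\lesssim\log(1/\epsilon)$ under (A1) and (A3). The same bounds hold for Algorithm 2.1 with $t$ fixed at $1$.

(ii) Even without (A1), every accumulation point is stationary.

(iii) If an accumulation point $x^*$ is a BD-regular solution at which $H$ is semismooth, then $x^k\to x^*$ superlinearly. The rate is quadratic if $H$ is strongly semismooth at $x^*$.

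**Proof.** (i) If $\Delta\le\tau_1\chi$, then $\tau=\gamma\Delta/\chi\le\tau_1$. By Lemma 3.1(iii), rejection then implies $\Delta\gtrsim\chi$. So, the accepted trial has $\tau\gtrsim1$. The same is true for Algorithm 2.1 with $t=1$, since parts (i) and (iii) of that lemma remain valid with $e=0$. In both cases, (3) and (4) give

$$\theta(x^k)-\theta(x^{k+1})\gtrsim\chi(x^k)^2.$$

Summation gives the first bound. Under (A3), $\theta(x^k)$ decreases geometrically, which gives the second.

(ii) Near a nonstationary point, $g$ and $V$ are bounded, while $\chi$ and $\gamma$ are bounded away from zero. For small $\Delta$, it follows that $G$ is at least a fixed multiple of $\Delta$. Uniformly near that point,

$$\|d\|=O(\Delta),\qquad\operatorname{pred}(d)\ge G-O(\Delta^2),\qquad\operatorname{ared}(d)-\operatorname{pred}(d)=o(\Delta).$$

Thus, all radii below a fixed value pass (3). Every iteration that starts near the point decreases $\theta$ by a fixed amount, so there are only finitely many such iterations.

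(iii) Let $x=x^k$ be close to $x^*$, and put

$$r=\|x-x^*\|,\qquad\omega=\|H(x)+V(x^*-x)\|.$$

Then, $\omega=o(r)$, and $\omega=O(r^2)$ under strong semismoothness. The matrices $V$ and $V^{-1}$ are bounded near $x^*$, so $\|H(x)\|$ has exact order $r$. Hence, $A$ is the active set at $x^*$ and $v=(x^*-x)_A$.

At the first trial radius, $\tilde d_A=v$ and $(x^*-x)_I$ is feasible in Step 3. Therefore, $\|H(x)+V\tilde d\|\le\omega$, which gives $\|x+\tilde d-x^*\|=O(\omega)$. Projection preserves this estimate. By the choice of $t$,

$$\|H(x)+Vd\|\le\|H(x)+Vd_T\|=O(\omega),$$

and so $\|x+d-x^*\|=O(\omega)$. Both $\operatorname{pred}(d)$ and $\operatorname{ared}(d)$ equal $(1+o(1))\theta(x)$, while $G\le\gamma\|g\|^2\le\eta\theta(x)$. The first trial is thus accepted, and the claim follows by induction. $\square$

**Remark 6.1.** Neither order in Theorem 6.1(i) can be lowered on the class for which it is stated.

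By Ref. 9, every method that queries values and derivatives needs $\gtrsim\epsilon^{-2}$ queries to find a point with $\|\nabla f\|\le\epsilon$, for some smooth $f$ with 1-Lipschitz gradient and $f(0)-\inf f\le1/2$, in a dimension depending on $\epsilon$. The choices

$$X=\mathbb R^n,\qquad \theta=f-f(0)+1,\qquad H=(\sqrt{2\theta},0,\dots,0)$$

satisfy (A1). Here, with least-norm subproblem solutions, all steps are multiples of the current gradient. The iterates are therefore zero-respecting in the sense of Ref. 9, whose bound then applies to the iterations themselves.

For the logarithm, take $H(x)=x$ on $X=(-\infty,2h]$, with $x^0=h$ small. As long as $x^k\ge4h^2/c^2$, the variable belongs to $A$ and $d_T>0$, so the step is $d_G$. Since $\gamma<1/2$, we get $x^{k+1}\ge x^k/2$. Reaching $\epsilon=4h^2/c^2$ thus takes $\gtrsim\log(1/\epsilon)$ iterations.
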